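# NeQ: A Nested-Quantile Approach to Translation Averaging without Conditioning Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Translation averaging asks for the locations of $n$ cameras, given the directions between pairs of them. The TriP theory of Fan, Li, Wang and Shi tolerates a constant fraction of adversarial directions at each camera, provided that the other directions are exact and the clean triangles are nondegenerate. We remove both provisos.

Suppose each camera has at most $\Delta$ corrupted directions and the rest have error at most $\sigma$. For arbitrary distinct locations, our polynomial-time estimator **NeQ** returns a configuration whose directions have error at most $C\sigma$ outside a set of $C(\Delta+1)n$ pairs. The constant $C$ is absolute, and the exceptional set does not depend on the adversary. The same output locates every subscene of diameter $R$ and robust width $w$ to within $C\sigma R^2/w$. These bounds have optimal order.

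Without noise, NeQ recovers all locations for $\Delta\le(n-4)/6$ under TriP's nondegeneracy hypothesis, and for $\Delta\le(n-4)/4$ at generic locations. The corresponding TriP bounds are $n/24$ and $10^{-5}n$.

## 1 Introduction

Once the camera orientations are known, a global Structure-from-Motion pipeline must place the cameras using only their relative directions. Let $x_1,\dots,x_n\in\mathbb R^3$ be distinct locations, with $n\ge4$. Write $[v]=v/|v|$ and $[0]=0$, and put $u_{ij}=[x_i-x_j]$. For every pair we observe a vector $d_{ij}=-d_{ji}$. The data are *admissible* if
$$|d_{ij}-u_{ij}|\le\sigma\qquad\text{for all }ij\notin E_b,$$
where the unknown corrupted graph $E_b$ has maximum degree at most $\Delta$. Pairs outside $E_b$ are *clean*. Both the noise and the corruption may be adversarial.

We measure an estimate $\hat x$ by its direction errors, and by its location error on a set $S$ of cameras:
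$$\mathrm{err}_{ij}=\big|[\hat x_i-\hat x_j]-u_{ij}\big|,\qquad \mathrm{loc}(S)=\inf_{t>0,\ v\in\mathbb R^3}\ \max_{i\in S}|t\hat x_i+v-x_i|.$$

Most measurements are accurate, but in general no configuration realizes them. To produce one, an estimator must decide which measurements to trust. The usual evidence comes from triangles, and a thin triangle amplifies noise without bound. Cameras along a road, or in tight clusters, can make every triangle thin. We show that noise and corruption can be handled together even then.

### 1.1 Related work

The closest result is the theory of TriP [1]. It treats the complete graph with $\sigma=0$ and nondegenerate clean triangles. The log-scales of these triangles are recovered by annealed Cauchy iterations when $\Delta\le10^{-5}n$ and the locations are generic. They are recovered by $\ell_1$ minimization when $\Delta<n/24$. Locations follow if the last stage is supplied with the clean edges. The authors remark that a noisy theorem would need additional conditioning parameters.

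The earlier guarantees for ShapeFit [2], LUD [3] and Cycle-Sync [4] also assume exact clean directions. For Gaussian locations they tolerate a vanishing corrupted fraction. TriDE [5] uses keypoint data and well-distributed triangles, and does not cover fully adversarial corruption.

Sensitivity to noise has been studied separately from outliers. Manam and Govindu [6] identify and remove ill-conditioned triangles. Zhao and Zelazo [7] bound the error through the smallest eigenvalue of a bearing Laplacian block. On a line, our problem contains ranking from inconsistent comparisons [8]. We know of no earlier polynomial-time guarantee that handles noise and outliers in space uniformly over all configurations.

Several ingredients are borrowed:

- cone constraints, from $L_\infty$ motion estimation [9];
- nested order statistics, from Siegel's repeated median [10];
- scale transfer between adjacent triangles, from [1, 11];
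- nearest neighbors within direction classes, from Yao's construction [12];
- exhaustive sampling, used in Appendix B, from [13, 14].

### 1.2 Our Method and Contributions

NeQ encloses the true shape of each pair and triple of cameras in a box, and then finds one configuration that fits every box.

- We prove stability under simultaneous noise and adversarial corruption for all distinct locations. The main new fact is geometric: in any point set, all but $O((\Delta+1)n)$ pairs have many five-camera witnesses that determine their direction with bounded noise amplification.
- We bound location errors in terms of the diameter and width of a subscene. No smallest angle or smallest distance appears.
- We prove that these bounds have optimal order.
- As a by-product, we extend the noiseless recovery range of [1], without assuming that the clean edges are supplied.

## 2 The NeQ Framework

### 2.1 Step 1: Local Feasibility Tests

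Each measurement defines a cone
$$\mathcal K_{pq}=\{\ell(d_{pq}+\xi):\ \ell>0,\ \|\xi\|_\infty\le\sigma\}.$$
If $pq$ is clean, then $x_p-x_q\in\mathcal K_{pq}$.

A *root* $Q$ is an ordered pair or triple of distinct cameras. Let $D_Qy$ list the differences between the later cameras of $Q$ and its first camera. The *shape* of $y$ on $Q$ is $\mathrm{sh}_Q(y)=D_Qy/\|D_Qy\|_\infty$.

A *pattern* adds at most three *witnesses* to the root, one at a time. It joins the $k$th witness to $\nu_k$ prescribed earlier positions. Edges inside the root are never used. In a *full* pattern, each witness is joined to all earlier cameras.

For a tuple $W$ of distinct witnesses outside $Q$, let $F(W)$ be the resulting edge set. For each signed coordinate vector $f$, compute
$$\beta_f(W)=\sup\{\langle f,\mathrm{sh}_Q(y)\rangle:\ D_Qy\ne0,\ \ y_p-y_q\in\mathcal K_{pq}\text{ for all }pq\in F(W)\},$$
with $\sup\emptyset=-1$. Treating the facets of the unit cube separately reduces this to linear programs of bounded size.

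### 2.2 Step 2: Aggregation by Nested Quantiles

Working backwards through the witnesses, define
$$\beta_f(a_1,\dots,a_{k-1})=\text{the }(\nu_k\Delta+1)\text{th smallest value of }\beta_f(a_1,\dots,a_k).$$
Here $a_k$ ranges over the unused cameras. If there are too few of them, the value is $1$. Let $B_{Q,f}$ be the minimum, over all patterns, of the value at the empty tuple.

### 2.3 Step 3: Location Recovery

Return any $\hat x$ that, for some numbers $\ell_Q$, satisfies
$$\langle f,D_Q\hat x\rangle\le\ell_QB_{Q,f},\qquad\ell_Q\ge1\qquad\text{for all }Q,f.\tag{1}$$

Steps 1 and 2 take $O(n^6)$ arithmetic operations. Step 3 is one linear program with $O(n^3)$ constraints. On rational input the algorithm runs in deterministic polynomial time.

## 3 Theoretical Guarantees

**Theorem 3.1 (Recovery without conditioning).** There is an absolute constant $C$ with the following property. For all distinct locations, all $\sigma\ge0$, all integers $\Delta\ge0$ and all admissible data, (1) is feasible, and every solution satisfies:

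**(a)** There is a graph $H$, depending only on $(x,\sigma,\Delta)$, such that
$$\mathrm{err}_{ij}\le C\sigma\qquad\text{for every }ij\notin H.$$
The graph $H$ has an orientation with out-degrees at most $C(\Delta+1)$. In particular, $|H|\le C(\Delta+1)n$.

**(b)** Let $S$ be any set of cameras, of diameter $R$. Suppose that for every line, at least $18\Delta+4$ cameras of $S$ lie at distance at least $w>0$ from it. Then
$$\mathrm{loc}(S)\le C\sigma R^2/w.$$

**(c)** Suppose that every triangle with three clean edges is nondegenerate and $n\ge6\Delta+4$. Alternatively, suppose that no four cameras are coplanar and $n\ge4\Delta+4$. Then $\mathrm{loc}(\{1,\dots,n\})\le C(x)\sigma$, where $C(x)$ depends only on $x$. In particular, recovery is exact when $\sigma=0$.

Our value of $C$ is very large, so (a) is informative only when $\Delta/n$ is small. A second, slower algorithm has small constants when $\Delta$ is proportional to $n$.

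**Theorem 3.2 (Dense corruption).** Fix $0<\varepsilon<1$. A deterministic algorithm, running in time $n^{\mathrm{poly}(1/\varepsilon)}$, has the following guarantee. For all distinct locations and any corrupted graph $E_b$, its output has $\mathrm{err}_{ij}\le6\sigma$ on all but $2|E_b|+\varepsilon n^2$ pairs.

Appendices A and B prove these theorems, and Appendix C gives lower bounds. Table 1 compares the results with those of [1].

| Theory | Noise | Locations | Corruption | Conclusion |
|---|---|---|---|---|
| TriP, Cauchy | none | generic | $\Delta\le10^{-5}n$ | clean log-scales |
| TriP, $\ell_1$ | none | clean triangles nondegenerate | $\Delta<n/24$ | clean log-scales |
| Theorem 3.1(a) | any | arbitrary | any $\Delta$ | error $C\sigma$ outside $C(\Delta+1)n$ pairs |
| Theorem 3.1(b) | any | $18\Delta+4$ cameras at distance $\ge w$ from each line | any such $\Delta$ | locations to $C\sigma R^2/w$ |
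| Theorem 3.1(c) | any | clean triangles nondegenerate | $\Delta\le(n-4)/6$ | locations to $C(x)\sigma$ |
| Theorem 3.1(c) | any | no four coplanar | $\Delta\le(n-4)/4$ | locations to $C(x)\sigma$ |
| Theorem 3.2 | any | arbitrary | any $\Delta$ | error $6\sigma$ outside $\Delta n+\varepsilon n^2$ pairs |

*Table 1: Guarantees on the complete graph.*

## 4 Conclusion and Limitations

Almost all directions can be recovered to the noise level, up to a constant factor, by a single configuration and whatever the geometry. Locations do need a conditioning parameter, and the ratio of diameter to width suffices.

The theorems concern new estimators and make no claim about the TriP objectives. NeQ needs an upper bound on $\Delta$ and a viewing graph that is complete, at least locally (Corollary A.7). Its running time is high, and we report no experiments. We do not know whether a polynomial-time method can leave only $O(\Delta+1)$ inaccurate directions at *every* camera, with an exceptional set that may depend on the data.

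# Appendix

## A Theory for Nested Quantiles

**Overview.** We first show that a root is recovered whenever it has enough suitable witnesses. We then give a five-camera criterion for suitability, and count the pairs to which it fails to apply.

Write $|pq|=|x_p-x_q|$, and let $L_{pq}$ be the line through $x_p$ and $x_q$. All angles refer to $x$. We use two standard facts. First, the sine of the angle is a metric on the lines through a point. Second, in any norm and for nonzero $z,z'$,
$$\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\|z'\|}.\tag{2}$$
With the convention $[0]=0$, this also holds for $z=0$.

### A.1 From witnesses to the output

**Lemma A.1 (Feasibility).** We have $\langle f,\mathrm{sh}_Q(x)\rangle\le B_{Q,f}$ for all $Q,f$. Hence a large multiple of $x$ satisfies (1).

*Proof.* Fix a pattern. We show by backward induction that $\beta_f\ge\langle f,\mathrm{sh}_Q(x)\rangle$ at every partial tuple whose edges are all clean. At a complete tuple, $x$ is feasible for the local problem. At step $k$, at most $\nu_k\Delta$ choices of $a_k$ add a corrupted edge. So at most $\nu_k\Delta$ values fall below $\langle f,\mathrm{sh}_Q(x)\rangle$, and the selected value does not. ∎

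Put $\tau=3\sigma$. Call $y$ a *$\tau$-copy* on an edge set $F$ if, for every $pq\in F$,
$$y_p-y_q=\ell_{pq}(u_{pq}+\xi_{pq}),\qquad\ell_{pq}>0,\quad|\xi_{pq}|\le\tau.$$
Since $1+\sqrt3\le3$, a configuration that satisfies the cone constraints on clean edges is a $\tau$-copy on those edges.

Say that $y$ is *$\eta$-accurate on $Q$* if $|tD_Qy-D_Qx|\le\eta|D_Qx|$ for some $t>0$. A witness tuple $W$ is *$\eta$-determining* if every $\tau$-copy on $F(W)$ is $\eta$-accurate on $Q$.

**Lemma A.2 (Transfer).** Fix a root and a pattern. Suppose the $k$th witness can be chosen from a set of at least $2\nu_k\Delta+1$ unused cameras, which may depend on earlier choices. Suppose every resulting tuple whose edges are all clean is $\eta$-determining. Then $\hat x$ is $12\eta$-accurate on $Q$.

*Proof.* By (2), each such clean tuple has $\beta_f(W)\le\langle f,\mathrm{sh}_Q(x)\rangle+2\sqrt6\,\eta$. At step $k$, at least $\nu_k\Delta+1$ candidates add only clean edges. Backward induction gives the same bound for $B_{Q,f}$.

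Applying this to $f$ and $-f$ in (1) gives $\|D_Q\hat x/\ell_Q-\mathrm{sh}_Q(x)\|_\infty\le2\sqrt6\,\eta$. The Euclidean distance is therefore at most $12\eta$. Multiply by $\|D_Qx\|_\infty\le|D_Qx|$. ∎

From now on assume $\tau\le1/12$. For larger $\tau$ the error bounds are trivial, because $\mathrm{err}_{ij}\le2$, $\mathrm{loc}(S)\le R$ and $w\le R$.

### A.2 Scale transfer across a triangle

Fix a camera $a$, called the *pivot*. For other cameras $p,q$ and a $\tau$-copy $y$, define
$$\rho_p=|ap|,\qquad\lambda_p=\frac{\ell_{ap}}{\rho_p},\qquad s(p,q)=\sin\angle paq,\qquad\mu(p,q)=\frac{\operatorname{dist}(x_a,L_{pq})}{\rho_p+\rho_q}.$$
The law of sines and $|pq|\le\rho_p+\rho_q$ give
$$\rho_q\,s(p,q)=|pq|\sin\angle apq,\qquad\mu(p,q)=\frac{\rho_p\sin\angle apq}{\rho_p+\rho_q}\ge\frac{s(p,q)}4\min\Big\{\frac{\rho_p}{\rho_q},\frac{\rho_q}{\rho_p}\Big\}.\tag{3}$$

**Lemma A.3 (One triangle).** Let $y$ be a $\tau$-copy on a nondegenerate triangle $apq$ with $\sin\angle apq\ge6\tau$. Then
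$$|\lambda_p/\lambda_q-1|\le6\tau/\mu(p,q).$$

*Proof.* The three edge vectors of $y$ sum to zero. Thus $(1-\tau)\ell_{pq}\le(1+\tau)(\ell_{ap}+\ell_{aq})$, and so $\ell_{pq}\le2(\ell_{ap}+\ell_{aq})$.

Put $\delta=\operatorname{dist}(x_a,L_{pq})$. Projecting the same sum orthogonally to $L_{pq}$ gives
$$|\lambda_p-\lambda_q|\,\delta\le3\tau(\lambda_p\rho_p+\lambda_q\rho_q)\le3\tau\rho_p|\lambda_p-\lambda_q|+3\tau\lambda_q(\rho_p+\rho_q).$$
By hypothesis $3\tau\rho_p\le\delta/2$, so the first term on the right can be absorbed. ∎

### A.3 A five-camera criterion

Put $\gamma=1200\tau$. Given cameras $i,a$ and a unit vector $e$, define
$$\phi_p=s(i,p),\qquad h_p=\rho_i\phi_p/\rho_p.$$
When $p$ is far away, $h_p$ is roughly the angle that the segment $ia$ subtends at $p$.

Call $p$ *eligible* if $\rho_p\ge\rho_i$, $\langle x_p-x_a,e\rangle\ge0$ and $\phi_p>\gamma$. Split the eligible cameras into two *classes*: those with $h_p\le\gamma$ and those with $h_p>\gamma$.

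**Lemma A.4 (Five cameras).** Let $i,j,a,b,c$ be distinct, and assume:

- **(P1)** $\langle x_j-x_i,e\rangle\ge|ij|/\sqrt3$, $\langle x_a-x_i,e\rangle\ge0$ and $|ai|\le|ij|/8$.
- **(P2)** $|jc|\le8|ij|$ and $\sin\angle ajc\ge\frac14\sin\angle aji$.
- **(P3)** Either $\phi_j\le\gamma$, or $b$ lies in the class of $j$ and $h_b\ge h_j$.

Then every $\tau$-copy $y$ on all pairs of these cameras except $ij$ has $y_i\ne y_j$ and
$$\big|[y_i-y_j]-u_{ij}\big|\le12\tau+288\gamma.$$

*Proof.* Rescale so that $\rho_j=1$. Write $r=\rho_i$, $\phi=\phi_j$, $h=h_j=r\phi$, $v=x_j-x_a$ and $\kappa=\lambda_i/\lambda_j$. From (P1),
$$\tfrac89\le|ij|\le\tfrac87,\qquad r\le\tfrac17,\qquad\langle v,e\rangle\ge\tfrac89\big(\tfrac1{\sqrt3}-\tfrac18\big)\ge\tfrac25.\tag{4}$$
In particular, $j$ is eligible whenever $\phi>\gamma$.

**Reduction to a scale ratio.** For $t\ge0$ let $z(t)=v+t(x_a-x_i)$. We have $|z(t)|\ge\langle z(t),e\rangle\ge2/5$ and $|z(t)|\ge tr-1$. Hence $1+tr\le6|z(t)|$.

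Now $z(1)=x_j-x_i$, while
$$|(y_j-y_i)/\lambda_j-z(\kappa)|\le\tau(1+\kappa r)\le6\tau|z(\kappa)|.$$
So $y_i\ne y_j$. The unit vector $[z(t)]$ moves at speed $r\phi/|z(t)|^2\le36r\phi/(1+tr)^2$. Integrating from $1$ to $\kappa$ and using (2),
$$\big|[y_i-y_j]-u_{ij}\big|\le12\tau+36\min\{\phi,\ h|\kappa-1|\}.$$
This settles the case $\phi\le\gamma$. Assume $\phi>\gamma$. It remains to prove $h|\kappa-1|\le8\gamma$.

By (P3) and (3),
$$\rho_b\ge r,\qquad\rho_b\phi\le\phi_b,\qquad\mu(i,b)\ge h_b/4\ge h/4.\tag{5}$$

**Case 1: $h\le h_b\le\gamma$.** Since $|ib|\le2\rho_b$, (3) gives $\sin\angle aib\ge\phi_b/2\ge6\tau$. Lemma A.3 yields
$$\lambda_i/\lambda_b\le1+24\tau/h_b\le2\gamma/h_b.$$
We claim that
$$\lambda_b/\lambda_j\le4\phi_b/(\phi\rho_b)=4h_b/h.\tag{6}$$
Given (6), we have $h\kappa\le8\gamma$. Together with $h\le\gamma$, this finishes the case.

Suppose first that $\sin\angle abj\ge\phi/9$. Lemma A.3 applies and gives
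$$\frac{\lambda_b}{\lambda_j}\le1+\frac{54\tau}\phi+\frac{54\tau}{\phi\rho_b}\le2+\frac{\phi_b}{\phi\rho_b}.$$
This implies (6), because the last fraction is at least $1$.

Now suppose $\sin\angle abj<\phi/9$, and put $s=s(j,b)$. By (3), $s\le|jb|\phi/9$. With $|jb|\le1+\rho_b$ and (5), we get
$$|\phi_b-\phi|\le s\le(\phi+\phi_b)/9.$$
Hence $\frac45\phi\le\phi_b\le\frac54\phi$ and $s\le1/4$.

The vector $u_{ba}$ is therefore within $\sqrt2s<2/5$ of $v$ or of $-v$. Eligibility of $b$ and (4) exclude $-v$. Thus $|jb|\le|\rho_b-1|+\sqrt2s\le|\rho_b-1|+|jb|/2$, that is,
$$0<|jb|\le2|\rho_b-1|.$$
If $\rho_b>1$, then $(\rho_b-1)\phi\le\phi_b-\phi\le s\le\frac29(\rho_b-1)\phi$, which is impossible.

So $\rho_b<1$. It follows that $\langle x_j-x_b,v\rangle\ge1-\rho_b\ge|jb|/2$, and we also have $\langle u_{ba},v\rangle\ge1/2$. Take the inner product of $y_j-y_a=(y_j-y_b)+(y_b-y_a)$ with $v$:
$$(1+\tau)\lambda_j\ge(\tfrac12-\tau)\lambda_b\rho_b.$$
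Hence $\lambda_b/\lambda_j\le3/\rho_b$. Since $\phi_b\ge\frac45\phi$, (6) follows.

**Case 2: $h>\gamma$.** We show that one of the paths $(j,b,i)$, $(j,c,i)$, $(j,c,b,i)$ has $\mu\ge h/200$ at every step. The step $(b,i)$ is covered by (5).

By (3) and (4), $\sin\angle aji\ge7h/8$. So (P2) gives $\sin\angle ajc\ge h/5$ and $\rho_c\le11$. Therefore $\mu(j,c)\ge h/60$. If $\rho_c<r$, then $|jc|\ge6/7$, so (3) gives
$$\rho_c<r\quad\Longrightarrow\quad\rho_c\,s(j,c)\ge h/6.\tag{7}$$
There are three possibilities. In each we use the inequality in (3).

1. *$s(j,b)\ge\phi/4$.* Then $\phi_b\le\phi+s(j,b)\le5s(j,b)$. If $\rho_b\le1$, then $\mu(j,b)\ge r\phi/16$. If $\rho_b>1$, then $\mu(j,b)\ge\phi_b/(20\rho_b)\ge\phi/20$. The first path works.

2. *$s(c,i)\ge\phi/4$.* Then $s(j,c)\le5s(c,i)$. If $\rho_c\ge r$, then $\mu(c,i)\ge r\phi/176$. If $\rho_c<r$, then (7) gives $\mu(c,i)\ge\rho_cs(j,c)/(20r)\ge h/120$. The second path works.

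3. *Both sines are below $\phi/4$.* Then $s(c,b)\ge\phi/2$, and both $\phi_b$ and $s(j,c)$ are at most $\frac54\phi$. By (5), $r\le\rho_b\le5/4$. By (7), $r/8\le\rho_c\le11$. Hence $\mu(c,b)\ge\frac14\cdot\frac\phi2\cdot\frac r{11}=h/88$. The third path works.

On the chosen path, each step $(q,p)$ has $\sin\angle apq\ge\mu(p,q)\ge h/200>6\tau$. By Lemma A.3, its scale ratio is within $\gamma/h<1$ of $1$. Therefore $|\kappa-1|\le(1+\gamma/h)^3-1\le7\gamma/h$. ∎

### A.4 Counting the exceptional pairs

**Lemma A.5 (Few exceptions).** Let $m=8\Delta+5$. There is a graph $H=H(x,\tau,m)$, orientable with out-degrees $O(m)$, with the following property. For every $ij\notin H$, three witnesses can be chosen successively, each from a set of at least $m$ cameras. Any choice that gives five distinct cameras satisfies (P1)–(P3) after relabeling.

*Proof.* For each camera $i$ and each of the six signed coordinate vectors $e$, camera $i$ *marks* other cameras by four rules. Ties are broken in a fixed way.

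**Rule 1.** Among the cameras $p\ne i$ with $\langle x_p-x_i,e\rangle\ge0$, let $N(i,e)$ be the $2m$ nearest to $i$, and mark them. If there are fewer than $2m$, mark them all and skip the other rules for this $e$. Otherwise, put
$$r(i,e)=\max_{p\in N(i,e)}|ip|,\qquad V(i,e)=\{p\ne i:|ip|\le8r(i,e)\}.$$

**Rule 2.** For each pivot $a\in N(i,e)$, list the $m$ cameras of largest $h_p$ in each of the two classes. List the whole class if it is smaller. Mark every camera that is listed for more than $m$ pivots. The lists have at most $4m^2$ entries in total, so this marks at most $4m$ cameras.

**Rule 3.** Partition the ball of radius $8r(i,e)$ about $x_i$ into an absolute number of cells of diameter at most $r(i,e)/8$. In each cell, mark the $2m$ cameras of $V(i,e)$ with smallest $\langle x_p,e\rangle$, or all of them if there are fewer. This marks $O(m)$ cameras. An unmarked $j\in V(i,e)$ has $2m$ cameras below it in its cell, so
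$$r(j,-e)\le r(i,e)/8.\tag{8}$$

**Rule 4.** For a line $L$ through $x_i$, let $\delta(p,L)$ be the sine of the angle between $L_{ip}$ and $L$. Mark $p\in V(i,e)$ if, for some such line $L_p$, fewer than $m$ cameras $c\in V(i,e)$ satisfy $\delta(c,L_p)\ge\delta(p,L_p)/4$.

This rule marks fewer than $m$ cameras. To see this, fix a line $L_p$ for each marked $p$ and write $\delta_p=\delta(p,L_p)$. Choose a marked $o$ with $\delta_o$ smallest. Let $p$ be any marked camera. Since $|V(i,e)|\ge2m$, some $c$ has both $\delta(c,L_o)<\delta_o/4$ and $\delta(c,L_p)<\delta_p/4$. Then
$$\delta(p,L_o)\ge\delta_p-\delta_p/4-\delta_o/4\ge\delta_o/2.$$
By the choice of $L_o$, fewer than $m$ cameras satisfy this inequality.

Let $H$ consist of the pairs in which one camera marks the other. Orient each pair away from a camera that marks it. The out-degrees are $O(m)$.

**Choosing the witnesses.** Let $ij\notin H$. Choose a signed coordinate vector $e$ with $\langle x_j-x_i,e\rangle\ge|ij|/\sqrt3$. By Rule 1, $r_i=r(i,e)$ and $r_j=r(j,-e)$ are defined, and both are at most $|ij|$.

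If $r_i>|ij|/8$, then $j\in V(i,e)$, and (8) gives $r_j\le|ij|/8$. Exchanging $(i,e)$ with $(j,-e)$ if necessary, we may assume $r_i\le|ij|/8$.

Call $a\in N(i,e)$ *usable* if its list in Rule 2 omits $j$. At least $m$ pivots are usable, and each satisfies (P1). For each usable pivot, at least $m$ cameras $b$ satisfy (P3). Indeed, either $\phi_j\le\gamma$ and any $b$ will do, or $j$ is eligible and the $m$ listed cameras of its class will do.

*Suppose $r_j>|ij|/8$.* Then $i\in V(j,-e)$. Choose a usable $a$. Camera $j$ did not mark $i$ in Rule 4. Taking the line $L_{ja}$, we find at least $m$ cameras $c\in V(j,-e)$ with $\sin\angle ajc\ge\frac14\sin\angle aji$. They also have $|jc|\le8r_j\le8|ij|$, so (P2) holds. Choose one of them, and then choose $b$.

*Suppose $r_j\le|ij|/8$.* Choose a usable pivot $a$ for $(i,e)$, and then a usable pivot $c$ for $(j,-e)$. By symmetry, assume $\sin\angle aij\le\sin\angle cji$. The law of sines and (4) give
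$$\sin\angle aji=\frac{|ai|}{|aj|}\sin\angle aij\le\tfrac17\sin\angle cji.$$
Hence $\sin\angle ajc\ge\sin\angle cji-\sin\angle aji\ge6\sin\angle aji$, and (P2) holds. Finally, choose $b$ for the pivot $a$. ∎

### A.5 Proof of Theorem 3.1

Feasibility is Lemma A.1.

**Part (a).** For $ij\notin H$, use the full pattern with three witnesses. Here $\nu_k\le4$. Each candidate set of Lemma A.5 contains at least $m-4=8\Delta+1$ unused cameras. By Lemma A.4, every resulting tuple is $O(\tau)$-determining; take $t=|ij|/|y_i-y_j|$. Lemma A.2 and (2) give $\mathrm{err}_{ij}=O(\sigma)$.

**Part (b).** Put $\eta=\tau R/w$, which is at least $\tau$. We may assume that $\eta$ is below a small absolute constant, since otherwise $\mathrm{loc}(S)\le R$ suffices.

Fix $p,q\in S$ with $|pq|=R$. For each other $i\in S$, use the root $Q=(p,q,i)$ and the full pattern with three witnesses, so that $(\nu_1,\nu_2,\nu_3)=(3,4,5)$. Choose the witnesses as follows.

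- Choose any $a\in S\setminus Q$. There are at least $6\Delta+1$ choices.
- Choose $b$ from the set $A$ of the $8\Delta+1$ unused cameras of $S$ farthest from $a$.
- Choose $c\in S\setminus(Q\cup A)$ at distance at least $w$ from $L_{ab}$. Since $b\in A$ lies on that line, there are at least $18\Delta+4-3-8\Delta=10\Delta+1$ choices.

Use $a$ as the pivot, and scale a $\tau$-copy $y$ so that $\lambda_b=1$. Since $\rho_c\le\rho_b$,
$$\operatorname{dist}(x_a,L_{bc})\ge\rho_bw/|bc|\ge w/2.$$
So $\sin\angle acb\ge w/(2R)\ge6\tau$ and $\mu(c,b)\ge w/(4R)$. Lemma A.3 gives $|\lambda_c-1|\le24\eta\le2$.

For $o\in Q$ we have $s(o,b)+s(o,c)\ge s(b,c)\ge w/\rho_c$. Thus some $k\in\{b,c\}$ has $\rho_ks(o,k)\ge w/2$. By (3), $\sin\angle aok\ge w/(2R)$ and $\mu(o,k)\ge\rho_ow/(4R^2)$. Lemma A.3 gives $\rho_o|\lambda_o/\lambda_k-1|\le24\eta R$. Consequently $\rho_o|\lambda_o-1|\le96\eta R$, and
$$y_o-y_a=x_o-x_a+O(\eta R).$$
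Since $|D_Qx|\ge R$, the tuple is $O(\eta)$-determining.

By Lemma A.2, there is $t_i>0$ with
$$t_i(\hat x_q-\hat x_p)=x_q-x_p+O(\eta R),\qquad t_i(\hat x_i-\hat x_p)=x_i-x_p+O(\eta R).$$
The first relation shows that $t=R/|\hat x_q-\hat x_p|$ equals $(1+O(\eta))t_i$. So both relations hold with the common factor $t$, and $\mathrm{loc}(S)=O(\eta R)$.

**Part (c).** We may assume that $\sigma$ is small in terms of $x$. Fix a root $(i,j)$, and let two witnesses $a,b$ range over all unused cameras.

Under the first hypothesis, use the full pattern. There are enough candidates because $n-3\ge6\Delta+1$. For a clean tuple, the triangles $ajb$ and $abi$ are nondegenerate. Two applications of Lemma A.3 give $\lambda_i/\lambda_j=1+O_x(\tau)$. So the tuple is $O_x(\tau)$-determining.

Under the second hypothesis, join each witness only to $i$ and $j$. There are enough candidates because $n-3\ge4\Delta+1$. Expand $y_j-y_i$ once through $a$ and once through $b$. For positive $\alpha,\alpha',\beta,\beta'$, scaled so that the largest is $1$, we get
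$$\alpha(x_j-x_i)+(\alpha'-\alpha)(x_a-x_i)=\beta(x_j-x_i)+(\beta'-\beta)(x_b-x_i)+O_x(\tau).$$
The vectors $x_j-x_i$, $x_a-x_i$ and $x_b-x_i$ are linearly independent. So all four numbers are $1+O_x(\tau)$, and again the tuple is $O_x(\tau)$-determining.

In both cases, Lemma A.2 shows that $\hat x$ is an $O_x(\sigma)$-copy on all pairs. Fix a nondegenerate triangle; one exists under either hypothesis. Every other camera forms a nondegenerate triangle with one of its sides. By Lemma A.3, the ratios $\ell_{pq}/|pq|$ on all these triangles agree up to a factor $1+O_x(\sigma)$. This gives the location bound. ∎

### A.6 Consequences for log-scales and sparse viewing graphs

**Corollary A.6 (Noiseless recovery).** Let $\sigma=0$. Assume either hypothesis of Theorem 3.1(c), or assume that every line misses at least $18\Delta+4$ cameras. Then NeQ recovers all locations up to translation and positive scale. In particular, it recovers the log-scales of all nondegenerate clean triangles up to one additive constant.

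*Proof.* In the last case, compactness gives a width $w>0$ for which (b) applies. Exact locations determine all edge lengths up to one common factor. ∎

For example, a square planar grid is recovered whenever $\Delta\le(n-\sqrt n-4)/18$, despite its many collinear triples.

**Corollary A.7 (Geometric viewing graphs).** Suppose only some pairs are observed, including all pairs at distance at most $\varrho$. Omit the missing pairs from Step 1. Then (a) holds for the pairs at distance at most $\varrho/4$, and (b) holds whenever $R\le\varrho$.

*Proof.* Omitting constraints preserves Lemma A.1. The proof of (b) uses witnesses in $S$ only.

For (a), apply Lemma A.5 separately to the cameras in each ball of radius $\varrho/2$ centered on the grid $(\varrho/4)\mathbb Z^3$. All pairs within such a ball are observed. Every pair at distance at most $\varrho/4$ lies in one of the balls, and every camera lies in $O(1)$ of them. Take the union of the exceptional graphs. ∎

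## B Theory for Dense Corruption

**Overview.** We approximately minimize the number of violated cone constraints. The configuration is built from a bounded number of sampled cameras, whose unknown positions can be searched exhaustively.

*Proof of Theorem 3.2.* Say that $y$ *violates* $ij$ if $y_i-y_j\notin\mathcal K_{ij}$. The truth violates at most $|E_b|$ pairs. By (2), a clean pair that is not violated has error at most $6\sigma$. So it suffices to find a configuration with at most $|E_b|+\varepsilon n^2$ violations.

We use the Vapnik–Chervonenkis inequality in the following form [15, Theorem 3.1]. If a set family has at most $M$ traces on any $k$ points, then for $k$ independent samples the expected largest deviation between empirical and true measure is at most $2\sqrt{\log(2M)/k}$.

**Existence.** Split the cameras into $T=\lceil1/\varepsilon\rceil$ batches of size at most $\lceil n/T\rceil$. Start from $z=x$ and process the batches in order.

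For a camera $i$ in the current batch, consider the sets
$$\{j\text{ outside the batch}:\ y-z_j\in\mathcal K_{ij}\},\qquad y\in\mathbb R^3.$$
Each cone is defined by $O(1)$ strict or weak linear inequalities. So this family has $O(k^3)$ traces on $k$ cameras. For some $k=\mathrm{poly}(1/\varepsilon)$, there is therefore a sample of $k$ outside cameras whose largest deviation, averaged over $i$ in the batch, is at most $\varepsilon/4$.

Move each camera of the batch to a point that violates the fewest of its constraints with the sample. Violations between the batch and its complement increase by at most $\varepsilon n/2$ per camera, on average. All batches together contain at most $\varepsilon n^2/2$ internal pairs. The final configuration thus has at most $|E_b|+\varepsilon n^2$ violations.

**Search.** Enumerate the $n^{Tk}$ choices of samples. Let $\theta\in\mathbb R^{3Tk}$ list the positions of the sampled cameras at the times they were used.

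For each camera $i$ and each subset of its $k$ sample constraints, Fourier–Motzkin elimination gives linear conditions on $\theta$ for solvability. Back-substitution gives a solution that is piecewise affine in $\theta$. Choosing the first largest solvable subset defines a minimizer $\Phi_i(\theta)$, which is affine on each face of an arrangement of $O_\varepsilon(1)$ hyperplanes. We may use this minimizer in the existence argument.

The number of violations of $(\Phi_i(\theta))_i$ is then constant on each face of an arrangement of $O_\varepsilon(n^2)$ hyperplanes in $\mathbb R^{3Tk}$. One point of every face can be found in time $n^{\mathrm{poly}(1/\varepsilon)}$, by inserting the hyperplanes one at a time and solving linear programs. Return the best configuration found. ∎

## C Sharpness of the Guarantees

**Overview.** Each bound comes from configurations that share admissible data, and so applies to every estimator regardless of running time.

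**Proposition C.1.** For every estimator, there are instances with each of the following properties.

1. For $\sigma\le1$ and $\Delta=0$, at least half of the pairs have error at least $\sigma/2$.
2. For $\sigma=0$ and $(\Delta+1)\mid n$, at least $\Delta n/4$ pairs have error at least $1$.
3. For $\sigma=0$ and $\Delta=1$, any data-independent exceptional graph has a vertex of degree at least $(n-1)/2$.
4. For $\sigma\le w\le1$ and $n\ge3(18\Delta+4)$, the scene satisfies the hypothesis of (b) with diameter $\Theta(1)$ and width $w/3$, and the location error is $\Omega(\sigma/w)$.
5. For $\sigma=0$ and $n=4\Delta$, no four cameras are coplanar and exact recovery fails.

*Proof.*

(1) Rotate a planar configuration within its plane so that every direction moves by exactly $\sigma$. The exact directions of one configuration are admissible for both. Each pair has error at least $\sigma/2$ for one of the two.

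(2) Place the cameras on a line, and reverse their order within consecutive blocks of size $\Delta+1$. This reverses $\Delta n/2$ directions, which form a graph of degree $\Delta$. Each of them has error at least $1$ for one of the two configurations.

(3) Fix one camera off a line. Give each other camera two possible positions on the line, in disjoint intervals. Switching the position of camera $i$ changes only its direction to the fixed camera. That pair must therefore be exceptional for at least one of the two configurations. Average over all $2^{n-1}$ configurations.

(4) Place at least $18\Delta+4$ cameras in each ball of radius $w/100$ about $(0,0,0)$, $(1,w,0)$ and $(2,0,0)$. Every line is at distance at least $w/2$ from one of these centers, so the width condition holds.

Shift the middle cluster by $t=\sigma/(10w)$ along the first axis. Directions within clusters are unchanged. The others move by at most $2wt\le\sigma$, and the width condition still holds.

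Take one camera from each cluster. The ratio of the first coordinates of $x_{\rm middle}-x_{\rm left}$ and $x_{\rm right}-x_{\rm left}$ is invariant under translation and scaling, and the shift changes it by at least $t/3$. A location error $\delta\le1/10$ changes it by $O(\delta)$. So the error is $\Omega(t)$ for one of the two configurations.

(5) This is the usual two-block construction. Split a generic configuration into halves, and translate one half generically. Only the directions between the halves change. Decompose this $K_{2\Delta,2\Delta}$ into two $\Delta$-regular graphs. Report the old directions on one and the new directions on the other. The data are admissible for both configurations, which do not differ by a translation and scaling. ∎
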